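# A Planar Robot Swarm Whose Hole Closure under Harmonic-Covariance Feedback Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the distributed harmonic-covariance feedback that Liu and Bhattacharya proposed for closing coverage holes in planar swarms. They compute rational lower bounds converging to the cumulative hole area $C$, and they leave open an efficient test for closure. We show that no test, efficient or not, works for all models. We construct one swarm with rational data and a computable sequence of rational initial states, each with a single hole. If the $e$-th Turing machine halts, the hole of the $e$-th state closes permanently in finite time. Otherwise its area always exceeds a fixed positive constant. For a second swarm, finiteness of $C$ is $\Sigma^0_2$-complete, and one rational initial state has a finite but noncomputable $C$. The lower bounds therefore admit no computable rate and no matching computable upper bounds. All these trajectories satisfy the standing assumptions of Liu and Bhattacharya. The results are worst-case: the parameters and probe matrix are designed, and the initial states are mirror symmetric. The main tool is that the probe matrix can make the closed loop reproduce, to any finite order, any rational polynomial vector field without constant or linear terms.

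## I. Introduction

Flocks and schools show that simple rules between neighbors can produce elaborate group motion [1], [2]. Robot swarms use such rules to keep a region under observation. A gap enclosed by the sensing disks is a hole of their Čech complex, so it can be found by homological methods [3]. Liu and Bhattacharya [4] turn this information into a feedback law. A polynomial of the Hodge Laplacian filters a fixed matrix of edge signals, called probes, and the covariance of the result sets attractive forces. They prove that the cumulative hole area $C$ is the increasing limit of rationals $c_T$ computable from the model and the initial state. They also ask whether closure can be determined from these data, and they list an efficient test as future work.

Related work on hole repair includes simplicial methods [5] and descent on weighted Laplacians [6]. Undecidable behavior is known for particle motion [7], polynomial differential equations [8], basins of attraction [9], and discrete-time influence systems [10]. Recently, Lyapunov stability [11] and global asymptotic stability [12] of homogeneous polynomial vector fields were shown to be undecidable. In those works the dynamical law is written to suit the reduction, so they do not apply to a prescribed controller. Here the law is that of [4], and the computation must survive nonlinear terms that we cannot remove.

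We borrow several tools. Realizing Taylor polynomials on center manifolds is an established method for parabolic equations [13]. We encode computation by Diophantine equations [14], as [12] does, and we enforce integrality by trigonometric penalties, following Richardson [15]. Restarts, growing gains, and compactification after a change of time also appear in [11].

The contributions are the following.

- A realization result. With suitable parameters and probes, the closed loop of [4] follows any rational polynomial vector field without constant or linear terms, up to an error of any prescribed order. One coordinate of that field controls the size of a hole (Proposition 3).
- A fixed swarm with rational data for which closure from a rational initial state is undecidable. This holds whether closure means finite-time closure, $C<\infty$, or decay of the area pointwise or in time average (Theorem 5).
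- A converse to the main theorem of [4]. Up to a computable affine change, every limit of a computable increasing rational sequence is the cumulative hole area of a rational initial state in a designed model. The criterion "$\{c_T\}$ is bounded" thus has the least possible logical complexity (Theorem 6 and Corollary 7).

The theorem of [4] applies to every probe matrix, and our results limit improvements at that level of generality. They concern the distributed law with a polynomial filter, and not the ideal projector. They say nothing about almost every probe matrix, almost every initial state, or the parameters of the numerical demo in [4]. The number of agents is fixed but very large.

Section II recalls the model. Section III designs the swarm and its probes, and Section IV derives the lower bounds. Appendix A contains the constructions behind Propositions 3 and 4, and Appendix B proves the lemmas.

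## II. Problem Formulation and Sensing Model

### A. Sensing and the Hodge Laplacian

The model is that of [4]. There are $N$ agents with positions $q_i\in\mathbb R^2$, velocities $v_i$, and open sensing disks of radius $r_s$. The state is $z=(q,v)$.

Let $\mathsf s(u)$ equal $0$ for $u\le0$, equal $1$ for $u\ge1$, and equal $(1+e^{1/u-1/(1-u)})^{-1}$ in between. A pair $e=\{i,j\}$ and a triple $f$ with minimal enclosing radius $R_f$ have weights
$$
a_e=\mathsf s\Big(\frac{2r_s-\|q_i-q_j\|}{\varepsilon_E}\Big),\qquad b_f=\mathsf s\Big(\frac{r_s-R_f}{\varepsilon_F}\Big).
$$
Those of positive weight are *active* and form the Čech complex. With $\overline B_1,\overline B_2$ the boundary matrices of all pairs and triples, put
$$
D_1=\overline B_1\operatorname{diag}(a_e),\qquad D_2[e,f]=\overline B_2[e,f]\,b_fa_e\prod_{e'\subset f,\,e'\ne e}a_{e'}^2,\qquad L_w=D_1^\top D_1+D_2D_2^\top .
$$

### B. Agents and feedback

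The probe matrix $Z$ has one row for each pair of agents. A polynomial filter $p_d$ gives $Y=p_d(L_w)Z$, with rows $Y_e$. For $e=\{i<j\}$ let $d_e=q_j-q_i$ and $t_e=d_e/\|d_e\|$. Define
$$
G_i=\lambda_RI+\sum_{e\ni i}a_e^2t_et_e^\top,\qquad y_i=G_i^{-1}\sum_{e\ni i}\frac{a_ed_eY_e}{\|d_e\|^2},\qquad \widehat C_i=y_iy_i^\top,
$$
$$
F_i^{\rm raw}=\frac\kappa2\sum_{e=\{i,j\}}a_e\,t_e^\top(\widehat C_i+\widehat C_j)t_e\,(q_j-q_i).
$$
The control $F^H$ equals $F^{\rm raw}$ when all $\|F_i^{\rm raw}\|\le c_H$, and it is scaled down to this cap otherwise. The repulsive potential is $U=\sum_{i<j}\bar U(\|q_i-q_j\|)$, where
$$
\bar U(l)=\frac g2\,\frac{\bar\rho^4}{\tau_U^2+\bar\rho^2},\qquad \bar\rho=\frac{(b-l)_+}{l-a}.
$$
The closed loop is
$$
\dot q=v,\qquad \dot v=-\nabla U-\alpha(D_1D_1^\top\otimes I_2)v+F^H .
$$

We call a model *rational* if its scalar parameters, the entries of $Z$, and the coefficients of $p_d$ are rational. Once $N$ is fixed, our construction accepts any filter with no root in a finite subset of $[0,5N-8]$ depending only on $N$. This includes the Chebyshev truncation of $e^{-\tau\lambda}$ used in [4], for any rational $\tau>0$ and all large $d$. It also includes every sufficiently accurate rational rounding of that filter. If the coefficients are left unrounded, all results hold with $Z$ computable instead of rational.

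### C. Holes, cost, and assumptions

Holes are the bounded components of the uncovered set, and their number is the first Betti number of the Čech complex. Let $h(q)$ be their total area divided by $(8Nr_s)^2$, and let
$$
C=\int_0^\infty h(q(t))\,dt .
$$
Assumptions A1–A4 of [4] require that all distances exceed $a$, that $h(q(t))$ is measurable and bounded, that holes vary continuously without splitting or merging, and that only finitely many holes appear after time zero, each temporarily. Theorem 4 of [4] computes rationals $c_T\uparrow C$ from the model and the initial state.

A real number is *computable* if an algorithm approximates it to any requested accuracy. A sequence $\Lambda_e\in[1,\infty]$, $e\in\mathbb N$, is *uniformly left-c.e.* if an algorithm enumerates the pairs $(e,w)$ with $w\in\mathbb Q$ and $w<\Lambda_e$. A set is $\Sigma^0_2$ if it is defined by the quantifiers $\exists\forall$ over a decidable relation.

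## III. Swarm and Probe Design

### A. The configuration

Let $n\ge3$ be odd, and set $N=n+2$, $g=\tau_U=\kappa=1$, $a=1/n$, and $b=2$. Agents $1,\dots,n$ lie in this order on the horizontal axis. Their abscissas relative to their own mean form a vector
$$
x\in\mathcal L=\{x\in\mathbb R^n:\textstyle\sum_ix_i=0\}.
$$
Agents $n+1$ and $n+2$ lie at $q_1+(-\sigma_1,\pm\sigma_2)$. We keep the centroid of the swarm at the origin, so $q=(\sigma,x)$ gives linear coordinates on an $(n+1)$-dimensional space of *symmetric configurations*.

The triangle $\{1,n+1,n+2\}$ has legs $\ell=\|\sigma\|$, base $2\sigma_2$, and circumradius $R=\ell^2/(2\sigma_1)$. We also use the coordinates $(R,\vartheta)$ defined by $\sigma=2R(1,\vartheta)/(1+\vartheta^2)$. The reference triangle is
$$
\sigma^*=\ell_*\,\frac{(4n^2-1,\;4n)}{4n^2+1},\qquad \ell_*=\frac{8n^2}{4n^2+1},\qquad R_*=\frac{4n^2}{4n^2-1}.
$$
It is acute, and substitution gives
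$$
a<2\sigma_2^*<\ell_*<b<2R_*<\sigma_1^*+a. \tag{1}
$$
Set $\varepsilon_E=R_*-1$ and $\varepsilon_F=1/4$. Call $x$ *admissible* if its consecutive gaps exceed $a$ and $x_n-x_1<1$. Let $\omega$ be the oriented boundary of the triangle, viewed as an edge vector.

**Lemma 1.** *Let $x$ be admissible, and let $(\sigma,r_s)$ be close enough to $(\sigma^*,R_*)$.*

1. *The active edges are the pairs of line agents and the sides of the triangle, and all have weight one. Moreover $L_w=L_*+b_f^2\omega\omega^\top$, where $L_*$ is an integer matrix depending only on $n$ and $b_f=\mathsf s(4(r_s-R))$.*
2. *There is no hole if $R<r_s$, and there is exactly one if $R\ge r_s$. It varies continuously, contains a disk of radius $R-r_s$, and is a point when $R=r_s$.*
3. *If $r_s=R_*\le R$, then $h=A_*(R-R_*)^2(1+O(\|\sigma-\sigma^*\|))$ for a computable constant $A_*>0$.*

The triangle holds the hole, and the line agents will carry out the computation.

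### B. The probes

Let $\mathbf e$ be the unit vector of the base edge. On the active edges we use Gram matrices
$$
\Sigma=\epsilon I+w_1\omega\omega^\top+w_2\mathbf e\mathbf e^\top+\Sigma_{\rm line},
$$
where $\epsilon,w_1,w_2>0$ and $\Sigma_{\rm line}\succeq0$ is supported on pairs of line agents. Extend $\Sigma$ by the identity on inactive pairs.

If $\Sigma$ is rational, then $\Sigma=Y_*Y_*^\top$ with $Y_*$ rational, by the $LDL^\top$ factorization and the four-square theorem. For any filter with $p_d(L_*)$ invertible, we take
$$
Z=p_d(L_*)^{-1}Y_* . \tag{2}
$$
This matrix has full row rank, so the probes do not miss the harmonic form $\omega$.

Exchanging agents $n+1$ and $n+2$ acts on edge vectors by a signed permutation that preserves $L_*$, $\omega\omega^\top$, and $\Sigma$. Forces at the configurations of Lemma 1 are therefore mirror symmetric. They also sum to zero, so symmetric states remain symmetric and centered.

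Suppose for now that $b_f=0$ and that the cap is inactive. Then $Y=Y_*$. For a vector $\mathsf y$ supported on line edges, define row vectors $T_i(x)$ and *gains* $\gamma_i(x)$ by
$$
T_i(x)\mathsf y=\sum_{j\ne i}\frac{\mathsf y_{ij}}{|x_j-x_i|},\qquad \gamma_i(x)=T_i(x)\Sigma_{\rm line}T_i(x)^\top .
$$
For $i\le n$ the matrix $G_i$ is diagonal. The only effect of $\Sigma_{\rm line}$ is thus to add $\bar\gamma_i=\gamma_i/(G_i)_{11}^2$ to the entry $(\widehat C_i)_{11}$.

Let $L_0$ be the graph Laplacian acting on symmetric configurations, where it is positive definite. It sends $(\sigma,x)$ to the vector $(-\sigma_1,3\sigma_2)$ at agent $n+1$, and to the horizontal vector $nx_i+2\sigma_1\mathbf 1_{i=1}$ at line agent $i$. Forces come in opposite pairs, so $f=L_0^{-1}(F^{\rm raw}-\nabla U)$ has components
$$
f_\sigma=(-F^+_1,\;F^+_2/3),\qquad f_x=F^{\rm line}/n. \tag{3}
$$
Here $F^+$ is the sum of attraction and repulsion on agent $n+1$, and $F^{\rm line}$ collects these forces between line agents. The closed loop becomes
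$$
L_0^{-1}\ddot q+\alpha\dot q=f(q,\gamma(x)),\qquad f(q,\gamma)=f^0(q)+B(q)\gamma, \tag{4}
$$
where $f^0$ does not depend on $\Sigma_{\rm line}$, and
$$
B_\sigma\gamma=-\frac{\bar\gamma_1\sigma_1^2}{2\ell^2}\Big(\sigma_1,\frac{\sigma_2}3\Big),\qquad (B_x\gamma)_i=\frac1{2n}\sum_j(\bar\gamma_i+\bar\gamma_j)(x_j-x_i). \tag{5}
$$

The next lemma describes how freely the gains can be chosen. Let $\mathcal J$ be the space of polynomials in $\xi\in\mathbb R^m$ modulo terms of degree at least $k$.

**Lemma 2.** *Consider $x^*\in\mathcal L$ with strictly increasing entries.*

1. *Let $x^*$, a positive vector $\gamma^*$, and a linear map $J:\mathcal L\to\mathbb R^n$ be rational, with $Jx^*=-2\gamma^*$. Then some rational $\Sigma_{\rm line}\succeq0$ gives $\gamma(x^*)=\gamma^*$ and $D\gamma(x^*)=J$.*
2. *Let $n=3^{\dim\mathcal J}$. For all pairs $(x^*,V)$ outside a proper algebraic set, where $V:\mathbb R^m\to\mathcal L$ is linear, the map $\mathsf y\mapsto(T_i(x^*+V\xi)\mathsf y)_{i\le n}$ is onto $\mathcal J^n$.*

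Every probe entry acts on both ends of its edge. The lemma says that the unwanted effects can be cancelled, so the agents can be programmed separately.

### C. Realization of polynomial vector fields

**Proposition 3.** *Let $X_\delta(\xi)$ be a vector field on $\mathbb R^m$ that is a rational polynomial in $(\delta,\xi)$ with no terms of degree below two in $\xi$, and let $k\ge3$. There are $n$, a configuration $q^*=(\sigma^*,x^*)$, and constants $K,\delta_0>0$ with the following property.*

*For each rational $\delta\in[0,\delta_0]$ there are a rational model with $r_s=R_*-\delta/2$ and maps $\Phi,\Pi$ given by rational functions over $\mathbb Q$. If $\|\xi^0\|<\delta_0$ and $z(0)=\Phi(\xi^0)$, then $\xi(t)=\Pi(z(t))$ starts at $\xi^0$. As long as $\|\xi\|\le\delta_0$, Lemma 1 applies and*
$$
\|\dot\xi-X_\delta(\xi)\|\le K\|\xi\|^k,\qquad R=R_*+\xi_1,\qquad \|q-q^*\|\le K\|\xi\|. \tag{6}
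$$

Appendix A-A builds an equilibrium with $m$ neutral directions and all other symmetric directions stable. Appendix A-B then prescribes the motion along the neutral directions.

## IV. Undecidability and Limits of Bounds on Cumulative Hole Areas

Two questions remain after [4].

1. Can an algorithm decide from the model and the initial state whether the holes close?
2. Can the bounds $c_T$ be given an error estimate, or be replaced by a simpler criterion for $C<\infty$?

Sections IV-B and IV-C answer both in the negative. Implied constants in this section do not depend on $e$, $r_0$, or $\delta$. Derivatives of norms are upper right derivatives.

### A. A search that tolerates higher-order errors

The error in (6) is unknown and acts for all time. We need a computation that is insensitive to it.

**Proposition 4.** *Let $\Lambda_e\in[1,\infty]$ be uniformly left-c.e. There are integers $p\ge4$ and $s_*$, a vector field $S(\eta)$, a function $H(\eta)$, and points $\eta^0(e,r_0)$, all given by rational polynomials, with the following properties. The polynomials $S$ and $H$ have no terms of degree below four. Let $0<r_0\le1/(e+s_*)$, and let $\eta$ be a $C^1$ curve on $[0,t_1)$ with*
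$$
\eta(0)=\eta^0(e,r_0),\qquad \|\dot\eta-S(\eta)\|\le\|\eta\|^p. \tag{7}
$$
*Put $r=\eta_1$ and $\mu=\eta_2/r^4$. Then $r(0)=r_0$, and:*

- **(S1)** *$0<r\le\|\eta\|\le2r$ and $-r^8\le\dot r<0$.*
- **(S2)** *$0\le\mu<\Lambda_e$, $H(\eta)\ge r^p$, and $\dot\mu=H(\eta)^2(1+O(r))>0$.*
- **(S3)** *If $t_1=\infty$, then $r\to0$ and $\mu\to\chi\Lambda_e$ for some $\chi\in[0.9,1]$. The number $\chi$ is computable if the curve is.*

Appendix A-C gives the construction.

### B. Hole closure

Put $\Lambda_e=4$ if the $e$-th Turing machine halts on the empty input, and $\Lambda_e=1$ otherwise. This sequence is uniformly left-c.e. We attach a switch $\rho$ to the search. Write $\xi=(-\rho,\eta)$, and define $X_\delta$ by
$$
\dot\rho=(\delta-\rho)\big(\rho^2+r^6(\mu-2)\big),\qquad \dot\eta=S(\eta)-\rho^p\eta. \tag{8}
$$
This field is polynomial because $r^6\mu=\eta_1^2\eta_2$.

Apply Proposition 3 with $k=2p+1$, and fix a sufficiently small rational $\delta>0$. Since $R-r_s=\delta/2-\rho$, a hole is present exactly when $\rho\le\delta/2$. Start from
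$$
z_e=\Phi\big(0,\eta^0(e,r_0)\big),\qquad r_0=1/(e+s_{**}),
$$
where the integer $s_{**}\ge\max(s_*,\delta^{-k})$ is fixed and sufficiently large.

*1) The search phase.* While $|\rho|\le r$,
$$
\|\dot\eta-S(\eta)\|\le\|\eta\|^{p+1}+K(2\|\eta\|)^k .
$$
This implies (7) for small $\eta$, and (S1) in turn keeps $\eta$ small. At $\rho=-r$ we have $\dot\rho\ge\delta r^2/2>|\dot r|$. The phase can therefore end only at $\rho=r$.

If the machine does not halt, then $\mu<1$. At $\rho=0$ this gives $\dot\rho\le-\delta r^6+O(r^k)<0$. Hence $-r\le\rho\le0$ forever, and the hole always contains a disk of radius $\delta/2$.

Now let the machine halt, and suppose that the phase never ends. By (S3), eventually $\mu>3$. From then on, (S1) gives
$$
\dot\rho\ge\frac\delta2r^6\ge\frac\delta2\,\frac d{dt}\frac1r .
$$
Since $1/r\to\infty$, this contradicts $|\rho|\le r$. So at some finite time $\rho=r\in(0,r_0]$ and $\|\eta\|\le2\rho$.

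*2) The closing phase.* In the region $0<\rho\le3\delta/4$, $\|\eta\|\le2\rho$, equations (6) and (8) give
$$
\dot\rho\ge\delta\rho^2/8,\qquad \tfrac d{dt}\|\eta\|\le K_1(\|\eta\|^4+\rho^k),\qquad\text{and so}\qquad \frac{d\|\eta\|}{d\rho}\le K_2(\|\eta\|+\delta^{k-3}).
$$
The constants $K_1,K_2$ do not depend on $\delta$. The last bound is less than $2$, so the inequality $\|\eta\|\le2\rho$ persists. Thus $\rho$ increases strictly and reaches $3\delta/4$ in finite time. At that time Grönwall's inequality gives $\|\eta\|=O(r_0+\delta^{k-2})<\delta^p$.

*3) The closed phase.* The trajectory is now in the box $|\rho-\delta|\le\delta/4$, $\|\eta\|\le\delta^p$. On the faces $\rho=\delta\pm\delta/4$ we have $\dot\rho=\mp\delta\rho^2/4+O(\delta^4)$. On the face $\|\eta\|=\delta^p$ we have
$$
\tfrac d{dt}\|\eta\|\le-(3/4)^p\delta^{2p}+O(\delta^{2p+1})<0 .
$$
The box is therefore forward invariant, and the hole never returns.

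In all phases $\|\xi\|\le3\delta<\delta_0$, so (6) and Lemma 1 hold for all time. The agents stay separated, the single hole varies continuously, and no new hole appears. We have proved the following result.

**Theorem 5.** *There are a rational model, a constant $h_0>0$, and a computable sequence of rational initial states $z_e$, each with exactly one hole, whose trajectories satisfy A1–A4 and have a constant connected sensing graph. Moreover:*

1. *If the $e$-th machine halts, the hole shrinks to a point in finite time, and there is no hole afterwards.*
2. *If it does not halt, then $h(q(t))\ge h_0$ for all $t\ge0$.*

For this model it is therefore undecidable whether the hole closes in finite time, whether $C<\infty$, whether $h(q(t))\to0$, and whether the averages of $h$ over windows of fixed length tend to zero. Also, no computable function of $e$ bounds the closing times in case 1. Otherwise, approximating $R$ at that time would decide halting.

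### C. The cumulative hole area

Now let $\Lambda_e\in[1,\infty]$ be any uniformly left-c.e. sequence. Write $\xi=(\xi_1,\eta)$, and define $X$ by
$$
\dot\xi_1=DH(\eta)S(\eta)-r\big(\xi_1-H(\eta)\big),\qquad \dot\eta=S(\eta).
$$
Apply Proposition 3 with $\delta=0$ and $k=p+3$. Start from $z_e=\Phi(H(\eta^0),\eta^0)$, with $r_0=1/(e+s_{**})$ for a sufficiently large fixed integer $s_{**}$.

While $|\xi_1-H|\le r^{p+1}$ we have $\|\xi\|=O(\|\eta\|)$, so (7) holds as before. By (6) and (S1),
$$
\tfrac d{dt}(\xi_1-H)=-r(\xi_1-H)+O(r^{p+3}),\qquad \tfrac d{dt}r^{p+1}=O(r^{p+8}).
$$
The inequality $|\xi_1-H|\le r^{p+1}$ therefore persists forever. By (S2), $\xi_1=H\cdot(1+O(r))>0$. There is exactly one hole at all times, and Lemma 1 gives
$$
h(q(t))=A_*\,\dot\mu\,(1+O(r)). \tag{9}
$$

If $\Lambda_e=\infty$, then (9) and (S3) give $C=\infty$. If $\Lambda_e<\infty$, integrating (9) over $[T,\infty)$ gives
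$$
C-A_*\chi\Lambda_e=\int_0^Th(q(t))\,dt-A_*\mu(T)+O\big(\Lambda_e\,r(T)\big).
$$
The trajectory is computable, because it stays in a compact set on which the vector field is computable and Lipschitz. Along it, $h$ is the normalized area bounded by three circular arcs, a computable continuous function. Since $r(T)$ is computable and tends to zero, the left side is a computable number. This proves the converse announced in Section I.

**Theorem 6.** *For every uniformly left-c.e. sequence $\Lambda_e\in[1,\infty]$, there are a rational model and a computable sequence of rational initial states $z_e$ with the following properties. Each trajectory satisfies A1–A4 and has exactly one hole at all times. If $\Lambda_e=\infty$, then $C(z_e)=\infty$. Otherwise*
$$
C(z_e)=A_e+B_e\Lambda_e
$$
*for some computable reals $A_e$ and $B_e>0$.*

**Corollary 7.** *There are a rational model and a computable sequence of rational initial states $z_e$, with trajectories satisfying A1–A4, such that $C(z_0)$ is finite and noncomputable and $\{e:C(z_e)<\infty\}$ is $\Sigma^0_2$-complete.*

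*Proof.* Let $\Lambda_0=1+\sum4^{-i}$, summed over the machines $i$ that halt. This number is not computable. Let $\Lambda_{e+1}=1+|W_e|$, where $W_e$ is the $e$-th computably enumerable set. The set $\{e:W_e\text{ is finite}\}$ is $\Sigma^0_2$-complete [16]. Apply Theorem 6. ∎

For the state $z_0$, no computable sequence tending to zero bounds $C-c_T$, and no computable sequence of upper bounds converges to $C$. Either one, combined with $c_T$, would compute $C$.

The criterion of [4] has the form $\exists M\,\forall T\;c_T\le M$, and Corollary 7 shows that these quantifiers are needed. Neither $C<\infty$ nor $C=\infty$ has a complete system of checkable certificates. By the limit lemma [16], no algorithm can even produce guesses that always settle on the correct answer.

## V. Conclusion and Future Work

The probe matrix of the harmonic-covariance controller can program the motion of a swarm near an equilibrium to any finite order. As a result, hole closure is undecidable for one fixed rational model, with one hole and under A1–A4. For general models, approximation of $C$ from below cannot be upgraded to approximation with an error bound.

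A test for closure must therefore use more than the hypotheses of [4]. It could exploit the randomness of $Z$, perturb the initial state, or restrict the parameters. Our examples have a dense sensing graph, and we make no claim about perturbations that break their symmetry. It remains open whether closure is decidable for almost every probe matrix, or when $a$ is comparable to $r_s$.

## Appendix A. Constructions

### A. Construction of the equilibrium

Fix $m$ and $k\ge3$, and take $n=3^{\dim\mathcal J}\ge m+4$. We construct rational data
$$
\lambda_R,\epsilon,w_1,w_2,\alpha>0,\qquad q^*=(\sigma^*,x^*),\qquad \gamma^*>0,\qquad V,\ J,\ \mathbf d,
$$
with $V:\mathbb R^m\to\mathcal L$ injective and $\mathbf d\in\mathcal L\setminus\operatorname{im}V$. They will have three properties.

- **(E1)** The vector $x^*$ is admissible, $(x^*,V)$ satisfies the conclusion of Lemma 2(2), $f(q^*,\gamma^*)=0$, and $\partial f/\partial(\vartheta,\gamma)$ is invertible there.

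By (E1), the equation $f=0$ locally determines $\vartheta$ and $\gamma$ as functions of $(R,x)$. Let $\Gamma_R,\Gamma_x$ be the partial derivatives of this $\gamma$ at $(R_*,x^*)$.

- **(E2)** We have $Jx^*=-2\gamma^*$ and $JV\xi=\Gamma_R\xi_1+\Gamma_xV\xi$ for all $\xi$. All entries of $(\Gamma_x-J)\mathbf d$ are positive.
- **(E3)** If $\gamma(x^*)=\gamma^*$ and $D\gamma(x^*)=J$, the linearization $\mathcal A$ of (4) at $(q^*,0)$ has an $m$-dimensional kernel. Its other $2(n+1)-m$ eigenvalues have negative real part.

We first treat the limit $\lambda_R=\epsilon=\gamma_1^*=0$ with real data. On symmetric configurations $f$ extends smoothly to this limit. Indeed, at agents $2,\dots,n$ only the entry $(G_i)_{11}=\lambda_R+n-1$ is used, and the other three matrices $G_i$ stay invertible.

We use one property of the repulsion. For $a<l<b$,
$$
-l\bar U'(l)=\bar\rho\,\big(1-(1+\bar\rho^2)^{-2}\big)\,\frac{(b-a)l}{(l-a)^2}.
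$$
Each of the three factors is positive and has negative derivative in $l$. Hence
$$
l\bar U'(l)<0,\qquad (l\bar U'(l))'>0. \tag{10}
$$

*1) The triangle.* In the limit, the columns $\omega$ and $\mathbf e$ are lifted exactly at each vertex of the triangle. That is, the component of the lift along an incident side is the edge value divided by the side length. At the two outer agents this holds because they have two independent edge directions. At agent 1 the lift of $\mathbf e$ is zero. The lift of $\omega$ there is vertical with length $1/\sigma_2$, so it is exact and exerts no force along line edges.

A side of length $l$ thus carries the attraction $w_1/l$ if it is a leg, and $(w_1+w_2)/l$ if it is the base. By (3) and (5),
$$
f_\sigma=-\operatorname{diag}(\tfrac12,\tfrac16)\Big(\nabla W+\frac{\bar\gamma_1\sigma_1^2}{\ell}\nabla\ell\Big),\qquad f_x=-\tfrac1n\nabla U_{\rm line}(x)+B_x\gamma,
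$$
where $U_{\rm line}$ is the repulsive energy of the line agents and
$$
W=2\big(\bar U(\ell)+w_1\log\ell\big)+\bar U(2\sigma_2)+(w_1+w_2)\log(2\sigma_2).
$$
Let $w_1$ and $w_1+w_2$ be the values of $-l\bar U'(l)$ at $\ell_*$ and at $2\sigma_2^*$. By (1) and (10), both weights are positive and $\sigma^*$ is a critical point of $W$. The Hessian there is diagonal and positive in the coordinates $(\ell,\sigma_2)$. In particular, $A_\sigma=\partial_\sigma f_\sigma$ is Hurwitz when $\gamma_1=0$.

*2) The line.* Take $\bar\gamma^*=(0,t,\dots,t,0)$ with $t>0$. Minimize
$$
U_{\rm line}(x)+\tfrac14\sum_{i<j}(\bar\gamma^*_i+\bar\gamma^*_j)(x_i-x_j)^2
$$
over ordered $x$ with gaps above $a$ and $x_i=-x_{n+1-i}$. The function tends to infinity at the boundary and at infinity, so a minimizer $x^*$ exists. By symmetry it is a critical point on all of $\mathcal L$, which means $f_x=0$.

The quadratic term increases strictly with each gap. As $t\to\infty$, all gaps of $x^*$ therefore tend to $a$. Since $(n-1)a<1$, we can fix $t$ so that $x^*$ is admissible.

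By (5), $B_x\gamma=0$ means that $(n\bar\gamma_i+\sum_j\bar\gamma_j)x_i^*=\sum_j\bar\gamma_jx_j^*$ for all $i$. The middle entry of $x^*$ is zero, so the right side vanishes. Thus $n\bar\gamma_i=-\sum_j\bar\gamma_j$ at every other index. If also $\gamma_1=0$, it follows that $\gamma=0$. Hence $B_x$ maps $(\gamma_2,\dots,\gamma_n)$ isomorphically onto $\mathcal L$.

Now take a variation in the kernel of $\partial f/\partial(\vartheta,\gamma)$. In the coordinates $(\ell,\sigma_2)$, the gain $\gamma_1$ enters only the balance equation for $\ell$, so $\sigma_2$ does not vary. Since $R$ is fixed and $\partial R/\partial\sigma_1\ne0$, $\sigma$ does not vary at all. The variation of $\gamma_1$ then vanishes, and so do those of the other gains. Thus $\partial f/\partial(\vartheta,\gamma)$ is invertible.

*3) The linear feedback.* Let $A_x=\partial_xf_x$ at fixed $\gamma$. Because $\gamma_1^*=0$, the derivative of $q\mapsto f(q,\gamma^*+J(x-x^*))$ is
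$$
A=\begin{pmatrix}A_\sigma&B_\sigma J\\0&A_x+B_xJ\end{pmatrix}.
$$
Differentiating $f_x=0$ gives $B_x\Gamma_x=-A_x$ and $B_x\Gamma_R=0$. The lower right block is therefore $B_x(J-\Gamma_x)$.

The condition $Jx^*=-2\gamma^*$ forces this block to send $x^*$ to
$$
x'=A_xx^*-2B_x\gamma^*=-\tfrac1n\big(D^2U_{\rm line}\,x^*+\nabla U_{\rm line}\big).
$$
Here we used that $B_x$ is linear in $x$ and that $f_x=0$. Summing over the pairwise distances $l$ and using (10), we obtain
$$
\langle x^*,x'\rangle=-\tfrac1n\sum l\,(l\bar U'(l))'<0 .
$$

Since $B_x$ is onto, some positive vector $\mathbf c$ has $B_x\mathbf c\notin\mathbb Rx'$. Choose a subspace $\mathcal W\subset\mathcal L$ of codimension $m$ containing $x^*$, $x'$, and $B_x\mathbf c$. Choose $V$ with image complementary to $\mathcal W$.

Define $\hat A:\mathcal W\to\mathcal W$ by $\hat Ax^*=x'$ and $\hat A=-I$ on $\mathcal W\cap(x^*)^\perp$. Its eigenvalues are $-1$ and $\langle x^*,x'\rangle/\|x^*\|^2<0$. The vector $\mathbf d=-\hat A^{-1}B_x\mathbf c$ is independent of $x^*$, by the choice of $\mathbf c$. Set
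$$
Jx^*=-2\gamma^*,\qquad J\mathbf d=\Gamma_x\mathbf d-\mathbf c .
$$
Both values agree with the identity $B_x(J-\Gamma_x)=\hat A$. Since $B_x$ is onto, we can extend $J$ to $\mathcal W$ so that this identity holds.

On $\operatorname{im}V$, define $J$ by (E2). Then $B_x(J-\Gamma_x)$ vanishes there. Thus (E2) holds, and $A$ has $n+1-m$ eigenvalues with negative real part.

*4) Positive rational data.* The equation $f=0$ is linear in $(w_1,w_2,\gamma_2,\dots,\gamma_n)$, and its matrix is invertible by steps 1 and 2.

First we make $\gamma_n^*$ positive. Repeat the minimization with $\bar\gamma^*=(t',t,\dots,t,t')$, and let $t'\downarrow0$. By (10), $\bar U$ is convex, so the minimizer is unique and depends continuously on $t'\ge0$. After solving again for $w_1,w_2$, we obtain equilibria with all gains positive that are arbitrarily close to the limit data.

Next, perturb such an equilibrium. Choose nearby rational $\lambda_R,\epsilon,\gamma_1^*>0$ and rational $x^*,V,\mathbf d$, avoiding the algebraic set of Lemma 2(2). Solve $f=0$ for the remaining weights and gains, which stay positive. They are rational, as are all Taylor coefficients of $f$ at $q^*$, because $f$ is a rational function of $q$ and $\ell$ and because $\ell_*$ is rational.

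The vector $x^*$ and the columns of $V$ are independent, so a nearby rational $J$ satisfies the equalities in (E2). The remaining conditions in (E1) and (E2) are open, so they persist. The $n+1-m$ stable eigenvalues of $A$ also persist. By (E2), the variation $(\xi_1,V\xi)$ of $(R,x)$, together with the induced variation of $\vartheta$, lies in $\ker A$. Hence $\dim\ker A=m$.

*5) Damping.* The eigenvalues of $\mathcal A$ are the roots of $\det(\lambda^2L_0^{-1}+\alpha\lambda I-A)$. Substitute $\lambda=\lambda'/\alpha$ and let $\alpha\to\infty$. Then $n+1$ roots $\lambda'$ tend to the eigenvalues of $A$. Substituting $\lambda=\alpha\lambda'$ instead, $n+1$ further roots $\lambda'$ tend to the eigenvalues of $-L_0$. Since $\ker\mathcal A=\ker A\times\{0\}$, any large rational $\alpha$ gives (E3).

### B. Construction of the probes

We now prove Proposition 3. Write $\partial_X\phi=D\phi\,X_\delta$, and let $\equiv$ denote equality modulo terms of degree at least $k$.

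*1) The required gains.* For a rational $M$ to be chosen, let $\phi(\xi)$ be the configuration with
$$
R=R_*+\xi_1,\qquad \vartheta=\vartheta(\xi),\qquad x=x(\xi)=x^*+V\xi+M\|\xi\|^2\mathbf d .
$$
We seek polynomials $\vartheta(\xi)$ and $\tilde\gamma(\xi)$, with the equilibrium values at $0$, such that
$$
L_0^{-1}\partial_X^2\phi+\alpha\,\partial_X\phi\equiv f(\phi,\tilde\gamma). \tag{11}
$$
The operator $\partial_X$ raises degrees. In each degree, the new unknown coefficients therefore enter (11) only through the invertible matrix $\partial f/\partial(\vartheta,\gamma)$. Induction on the degree gives a solution whose coefficients are rational polynomials in $\delta$ and $M$.

The left side of (11) has no linear part, so the linear part of $\tilde\gamma$ is $JV\xi$ by (E2). The quadratic part of the left side does not involve $M$. Hence $M$ enters the quadratic part of $\tilde\gamma$ only through $M\|\xi\|^2\Gamma_x\mathbf d$.

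*2) Positivity.* Let $\Sigma^{(1)}$ be given by Lemma 2(1), with gains $\gamma^{(1)}$. The remainder $\tilde\gamma(\xi)-\gamma^{(1)}(x(\xi))$ has no constant or linear part. Its quadratic part is $M\|\xi\|^2(\Gamma_x-J)\mathbf d$ plus terms independent of $M$. By (E2), each of its components is positive definite when $M$ is large and $\delta=0$.

The map $\mathsf y\mapsto(T_i(x(\xi))\mathsf y)_i\in\mathcal J^n$ is polynomial in $M$ and is onto at $M=0$. It is therefore onto for all but finitely many $M$. Fix a large rational $M$ for which it is onto, together with a rational right inverse.

*3) Sums of squares.* Write the $i$-th remainder as $\xi^\top Q_i(\xi)\xi$ modulo degree $k$, with $Q_i$ symmetric and polynomial in $(\delta,\xi)$ over $\mathbb Q$. For small $\delta$ we have $Q_i(0)\succ0$.

Define $P_i=(Q_i(0)^{-1}Q_i)^{1/2}$ by the binomial series. It is self-adjoint with respect to $Q_i(0)$, so $P_i^\top Q_i(0)P_i=Q_i$. The right inverse supplies matrices $\mathcal Y_i$ with $m$ columns such that
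$$
T_i(x(\xi))\mathcal Y_i\equiv(P_i\xi)^\top,\qquad T_j(x(\xi))\mathcal Y_i\equiv0\quad(j\ne i).
$$
Set
$$
\Sigma_{\rm line}=\Sigma^{(1)}+\sum_i\mathcal Y_iQ_i(0)\mathcal Y_i^\top .
$$
This matrix is positive semidefinite, continuous in $\delta$, and rational for rational $\delta$. Its gains satisfy $\gamma(x(\xi))\equiv\tilde\gamma(\xi)$. All $T_j(x^*)\mathcal Y_i$ vanish, so the added terms change neither $\gamma(x^*)$ nor $D\gamma(x^*)$. Thus (E3) applies, with $\mathcal A$ independent of $\delta$.

Define $Z$ by (2). Take a rational $c_H$ above all raw forces near $q^*$, so that the cap is inactive.

*4) Tracking.* Use the state coordinates $z=(R,\vartheta,x,\dot q)$, centered at the equilibrium, and put $\Phi=(\phi,\partial_X\phi)$. Since $\mathbf d\notin\operatorname{im}V$, there is a rational linear map $\Pi$ with first component $R-R_*$ and $\Pi\circ\Phi=\mathrm{id}$. Let $\xi=\Pi z$ and $\zeta=z-\Phi(\xi)\in\ker\Pi$.

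Equation (4) omits the weight $b_f$. The step $\mathsf s$ vanishes to infinite order at $0$, and $(r_s-R)_+\le|\xi_1|$. The omitted force is therefore $O(\|\xi\|^k)$, uniformly in $\delta$. With (11), the true dynamics satisfy
$$
\dot z=D\Phi(\xi)X_\delta(\xi)+\mathcal A\zeta+O\big(\|\zeta\|(\|\xi\|+\|\zeta\|)+\|\xi\|^k\big).
$$
Applying $\Pi$ gives
$$
\dot\xi=X_\delta(\xi)+O(\|\zeta\|+\|\xi\|^k). \tag{12}
$$

Applying $I-D\Phi(\xi)\Pi$ instead gives $\dot\zeta$ and removes the first term. The linear part is $(I-D\Phi(0)\Pi)\mathcal A$ on $\ker\Pi$. Since $\operatorname{im}D\Phi(0)=\ker\mathcal A$, this is the map induced by $\mathcal A$ modulo its kernel, and it is Hurwitz by (E3). In a suitable Euclidean norm, near the equilibrium,
$$
\tfrac d{dt}\|\zeta\|\le-c\|\zeta\|+K'\|\xi\|^k,
$$
with $c,K'>0$ independent of $\delta$.

On the boundary of the region $\|\zeta\|\le(2K'/c)\|\xi\|^k$, this derivative is at most $-K'\|\xi\|^k$. By (12), $\frac d{dt}\|\xi\|^k=O(\|\xi\|^{k+1})$ there. The only point of the region with $\xi=0$ is the equilibrium. So a trajectory cannot leave the region while $\|\xi\|\le\delta_0$, if $\delta_0$ is small.

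Since $\zeta(0)=0$, we obtain $\|\zeta\|=O(\|\xi\|^k)$, and (12) yields (6). This proves Proposition 3. ∎

### C. Construction of the search field

By the Davis–Putnam–Robinson–Matiyasevich theorem, every computably enumerable set of integer tuples is a projection of the integer zeros of an integer polynomial [14]. Choose $D\in\mathbb Z[\theta_1,\dots,\theta_\nu]$ whose integer zeros project onto
$$
\{(n_1,n_2,n_3):n_1\ge0,\ n_2^2/(1+n_3^2)<\Lambda_{n_1}\}.
$$
These fractions are dense in $[0,\infty)$. Thus $\Lambda_e$ is their supremum over the integer zeros with $n_1=e$.

Put $L=2\deg D+20$. The search runs in an auxiliary time $s$. Its state is $y=(\mu,\hat e,o_0,\dots,o_\nu,u_0,\dots,u_\nu)$, with $\mu,\hat e$ real and $o_j,u_j\in\mathbb C=\mathbb R^2$. For $1\le j\le\nu$ define
$$
\beta=4\operatorname{Re}o_0,\qquad \theta_j=s\operatorname{Re}o_j,\qquad \varphi_0=\beta,\qquad \varphi_j=2\beta\theta_j,
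$$
and put
$$
\Xi(\theta,\hat e)=\frac{\theta_2^2}{1+\theta_3^2}\big(1-2(\theta_1-\hat e)^2\big),\qquad \mathcal P=D(\theta)^2+|u_0+1|^2+\sum_{j\ge1}|u_j-1|^2,
$$
$$
G=\Xi-s^L\mathcal P-\frac2s,\qquad \psi=\frac{s^{1-3L}}{(s^{-2L}+\beta^2)^2},\qquad \varrho=\frac{s^{-3}}{\mu-G}.
$$
The system $y'=\mathcal G(s,y)$ is
$$
o_j'=\mathrm i(1+jL)s^{jL}o_j,\qquad u_j'=\mathrm i\varphi_j^\bullet u_j-\psi(u_j-1),\qquad \hat e'=0,\qquad \mu'=\varrho^2,
$$
for $0\le j\le\nu$. Here $\varphi_j^\bullet$ is the polynomial obtained by differentiating $\varphi_j$ along the equations for the $o_j$. The initial value $y^e$ has $\mu=0$, $\hat e=e$, $o_j=\mathrm i$, and $u_j=1$.

The oscillators sweep $\theta$ through $\mathbb R^\nu$. Each $u_j$ follows $\exp(\mathrm i\varphi_j)$ and is reset whenever $\beta$ passes through zero, which erases earlier errors. The penalty $\mathcal P$ selects integer zeros of $D$, and $\mu$ is pushed upward by the largest values of $G$.

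Let $\Delta=(s^{-2L}+\beta^2)(1+\theta_3^2)(\mu-G)$. Both $\Delta$ and $\Delta^2\mathcal G$ are rational polynomials in $s$, $1/s$, and $y$.

**Lemma A.** *There are integers $P\ge2L$ and $s_*$ with the following property. Let $s_0\ge e+s_*$, and let a $C^1$ curve on $[s_0,s_1)$ satisfy $y(s_0)=y^e$ and $\|y'-\mathcal G\|\le s^{-P}$. Then*
$$
\|y\|\le s^3,\qquad \|\mathcal G\|\le s^P,\qquad s^{-P}\le\Delta\le s^P,\qquad \varrho^2\ge s^{1-P},\qquad 0\le\mu<\Lambda_e. \tag{13}
$$
*If $s_1=\infty$, then $\mu\to\chi\Lambda_e$, where $\chi=1-2(e-\lim\hat e)^2\in[0.9,1]$.*

To prove Proposition 4, put $r=1/s$ and $\eta=(r,r^4y)$. Change time by $\dot s=r^{2E}\Delta^2$, which gives
$$
S(\eta)=r^{2E}\Delta^2\big(-r^2,\;r^4\mathcal G-4r^5y\big).
$$
Also set
$$
H(\eta)=r^E\Delta\varrho=r^{E+3}(r^{2L}+\beta^2)(1+\theta_3^2).
$$
For a large integer $E\ge P+4$, both $S$ and $H$ are polynomials in $\eta$ with no terms of degree below four. Set $p=2E+4P+5$ and $\eta^0=(r_0,r_0^4y^e)$.

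Consider a curve satisfying (7), on an initial interval where $0<r\le2r_0$ and the first three estimates in (13) hold up to a factor of two. There
$$
\dot s=r^{2E}\Delta^2+O(r^{p-2}),\qquad \dot y=r^{2E}\Delta^2\mathcal G+O(r^{p-4}).
$$
It follows that
$$
\dot s=r^{2E}\Delta^2\big(1+O(r^{2P+3})\big),\qquad dy/ds=\mathcal G+O(r^{P+3}).
$$
After enlarging $s_*$, Lemma A applies and gives (13) without the factor of two. We also obtain $-r^8\le\dot r<0$, so $r$ stays positive. By continuity, these estimates hold on all of $[0,t_1)$.

Property (S1) now follows from $\|y\|\le s^3$. Property (S2) follows from $\mu'=\varrho^2(1+O(r))$ and $H\ge r^{E+3+2L}$. If $t_1=\infty$, then $\dot s\ge\frac12s^{-2E-2P}$ forces $s\to\infty$, so $\mu\to\chi\Lambda_e$. Finally, $|\hat e-\lim\hat e|\le r$, so $\chi$ is computable from the curve. This gives (S3) and proves Proposition 4. ∎

## Appendix B. Proofs

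*Proof of Lemma 1.* By (1), the listed edges have length below $2\le2r_s-\varepsilon_E$. Every other pair is farther apart than $\sigma_1+a$, which exceeds both $2r_s$ and $b$. Triples of line agents have enclosing radius below $1/2$, and so have weight one. The only other triple that can be active is the triangle. It is acute, so its enclosing radius is $R$. This proves part 1. It also shows that the first Betti number is one for $R\ge r_s$ and zero otherwise.

Let $R\ge r_s$. Place the origin at the circumcenter, and let $\mathbf n_1,\mathbf n_2,\mathbf n_3$ be the unit vectors toward the vertices. Near the origin, agent 1 is closer than every other line agent. A point $w$ there is therefore uncovered exactly when
$$
2R\,\mathbf n_i\cdot w\le R^2-r_s^2+\|w\|^2\qquad(i=1,2,3).
$$
Acuteness gives $\max_i\mathbf n_i\cdot w\ge c\|w\|$ with $c>0$. Within a small fixed ball, uncovered points thus satisfy $\|w\|=O(R-r_s)$, and they form the hole.

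The hole is bounded by three arcs whose endpoints are transversal intersections of circles, so it varies continuously. It contains the triangle $\{\mathbf n_i\cdot w\le R-r_s\}$ and lies in its dilation by a factor $1+O(R-r_s)$. Parts 2 and 3 follow, with $A_*$ the normalized area of $\{\mathbf n_i\cdot w\le1\}$ at $\sigma^*$. ∎

*Proof of Lemma 2.* For part 1, fix $i$. The differentials of $1/|x_j-x_i|$, $j\ne i$, form a basis of the dual of $\mathcal L$. Choose the entries of a rational vector $\mathsf y^i$ on the edges at $i$ so that $T_i\mathsf y^i$ has differential $J_i/(2\gamma_i^*)$ at $x^*$. This function is homogeneous of degree $-1$. Euler's identity and $J_ix^*=-2\gamma_i^*$ then show that its value at $x^*$ is $1$.

The edges not meeting $i$ form a complete graph. Its unsigned incidence matrix has full row rank when $n\ge5$. We can therefore choose the remaining entries so that $T_j(x^*)\mathsf y^i=0$ for all $j\ne i$. The matrix $\sum_i\gamma_i^*\mathsf y^i(\mathsf y^i)^\top$ has the required gains. This argument needs $n\ge5$, and part 1 is asserted only in that range. Every application above has $n=3^{\dim\mathcal J}\ge27$.

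For part 2, the maximal minors of the map are rational functions of $(x^*,V)$. It is enough to find one pair for which the map is onto.

The functions $(1-w\cdot\xi)^{-1}\equiv\sum_{j<k}(w\cdot\xi)^j$ span $\mathcal J$. Indeed, scaling $w$ separates the degrees, and powers of linear forms span the homogeneous polynomials. Choose affine functions $\psi_1,\dots,\psi_{\dim\mathcal J}$ whose reciprocals form a basis of $\mathcal J$, scaled so that $\psi_l(0)=3^l$.

Place the $n$ agents at the points $\sum_l\iota_l\psi_l(\xi)$ with $\iota_l\in\{-1,0,1\}$. These positions sum to zero and are distinct at $\xi=0$. Label them in increasing order.

For each agent $i$ and each $l$, varying $\iota_l$ gives three agents, including $i$, with mutual distances $\psi_l,\psi_l,2\psi_l$. Choose values on their three edges so that the two edges at $i$ each contribute $1/(2\psi_l)$ and the third contributes $-1/(2\psi_l)$. Then $T_i\mathsf y=1/\psi_l$ and $T_j\mathsf y=0$ for all $j\ne i$. These images span $\mathcal J^n$. ∎

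*Proof of Lemma A.* Assume $P\ge2L$, and take $s_*$ large. Since $e\le s$, the implied constants below are uniform in $e$ and $P$, except that those in step 4 depend on a chosen zero of $D$.

*1) Oscillators.* Integrating the errors shows that
$$
o_j=\bar o_j\exp(\mathrm is^{1+jL})+O(s^{1-P}),\qquad \hat e=\bar e+O(s^{1-P}).
$$
The constants $\bar o_j,\bar e$ are obtained as limits at $s_1$. They satisfy $|o_j|,|\bar o_j|\in[0.9,1.1]$ and $|\bar e-e|\le0.1$. Put $\chi=1-2(e-\bar e)^2$ and $\Lambda=\chi\Lambda_e$.

*2) Resets.* Let $\mathcal E_j=|u_j\exp(-\mathrm i\varphi_j)-1|$, which is zero at $s_0$. Differentiation gives
$$
\mathcal E_j'\le-\psi\mathcal E_j+\psi|\varphi_j|+O(s^{1-P}),\qquad |\varphi_j|\le3s|\beta|.
$$
By step 1, $\beta$ is within $s^{-L}$ of a sinusoid with frequency one and amplitude in $[3.6,4.4]$. That sinusoid has one or two zeros in any interval $[s,s+4]$, and they are simple. On such an interval,
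$$
\int\psi\ge cs,\qquad \int\psi|\beta|=O(s^{1-L}),
$$
for a constant $c>0$. Each such interval thus multiplies the inherited error by at most $\exp(-cs)$. The error added during any part of it is $O(s^{2-L})$. By induction,
$$
u_j=\exp(\mathrm i\varphi_j)+O(s^{2-L}). \tag{14}
$$

*3) The bound $G\le\Lambda-1/s$.* We always have $\Xi\le2s^2$, so the bound is clear if $\mathcal P\ge2s^{2-L}$.

Otherwise (14) and $|\beta|\le4.4$ give $\beta=\pm\pi+O(s^{1-L/2})$. Applying (14) for $j\ge1$, we find $\mathbf n\in\mathbb Z^\nu$ with $\theta=\mathbf n+O(s^{2-L/2})$. Then $|D(\mathbf n)|=O(s^{\deg D+1-L/2})<1$, so $D(\mathbf n)=0$.

The gradient of $\Xi$ is $O(s^4)$, and hence $|\Xi(\theta,\hat e)-\Xi(\mathbf n,\bar e)|\le1/s$. If $n_1=e$, then $\Xi(\mathbf n,\bar e)\le\Lambda$. If $n_1\ne e$, then $\Xi(\mathbf n,\bar e)\le0$. The bound follows in both cases.

*4) If $s_1=\infty$, then $\limsup G\ge\Lambda$.* Fix an integer zero $\mathbf n$ of $D$ with $n_1=e$. There are arbitrarily large $s$ with $\beta=\pi$. By step 1, $\theta_j$ takes every value in $[-s/2,s/2]$ on each nearby interval of length $7s^{-jL}$.

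For $j=1,\dots,\nu$ in turn, advance time by at most $7s^{-jL}$ so that $\theta_j=n_j$. Each advance changes $\beta$ and the earlier $\theta_i$ by $O(s^{1-L})$. At the final time, (14) gives $s^L\mathcal P=O(s^{4-L})$. Along these times $G\to\chi n_2^2/(1+n_3^2)$. Now take the supremum over $\mathbf n$.

*5) The variable $\mu$.* The function $G$ does not involve $\mu$. By steps 1 and 2 and the bound $\psi\le s^{1+L}$, we have $|G|+|G'|\le s^{P_0}$ for some $P_0\ge3$ independent of $P$. Initially $\mu-G>1$, because $u_0=1$.

If $\mu-G=s^{-P_0-3}$, then $\mu'\ge s^{2P_0}-1>|G'|$. Hence $\mu-G\ge s^{-P_0-3}$ throughout. If $\mu=3s^2$, then $G\le2s^2$ gives $\mu'<1$. Hence $\mu\le3s^2$ throughout. It follows that
$$
s^{-P_0-4}\le\varrho\le s^{P_0}.
$$
For a sufficiently large fixed $P$, this gives $\mu'>0$ and all estimates in (13) except $\mu<\Lambda_e$.

That last estimate is trivial if $\Lambda=\infty$. Otherwise, at a point where $\mu=\Lambda-1/(2s)$, step 3 gives $\varrho\le2s^{-2}$. Then $\mu'\le4s^{-4}+s^{-P}<1/(2s^2)$, which is the derivative of $\Lambda-1/(2s)$. Therefore $\mu<\Lambda\le\Lambda_e$ throughout.

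Finally, $\mu$ increases and exceeds $G$. When $s_1=\infty$, step 4 gives $\mu\to\Lambda$. ∎
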